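# Two-Class MoreauGrad: Busy Beaver Lower Bounds for Interpreting Two Convex Scores at a Common Point

Claude

*Autonomous unpublished manuscript*

## Abstract

MoreauGrad interprets a class score by the gradient of its Moreau envelope. For a convex 1-Lipschitz score, it gives a $1/r$-Lipschitz saliency map that equals the true gradient at a point within distance $r$ of the input. We ask whether this guarantee extends to two scores, when both maps must be gradients at the same nearby point. The best Lipschitz constant then grows faster than every computable function, even if both scores are convex and 1-Lipschitz and the gradients need only be matched within $1/10$. For inputs in the unit ball of $\mathbb R^d$, with $d\ge8$, $r\le1/100$ and $r^{-d}$ sufficiently large, the worst-case constant lies between $\mathrm{BB}(r^{-d/40})$ and $\mathrm{BB}(r^{-Cd})$. Here $\mathrm{BB}$ is the busy beaver function and $C$ is an absolute constant. The lower bound holds whatever the cost of computing the interpretation. If the scores also have $\beta$-Lipschitz gradients, a joint version of MoreauGrad matches the gradients exactly with Lipschitz constant $\sqrt{\beta/(2r)}$. We show that this order is optimal for exact matching when $r\le1/3$, $\beta r$ is large and $d\ge\log(\beta r)$.

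## 1 Introduction

The input gradient of a class score is the most basic explanation of a neural network's prediction [2]. It is also fragile, since a very small perturbation of the input can change it substantially [3, 4]. Averaging gradients improves stability, but an average need not resemble any gradient that the network actually has.

The MoreauGrad method of Zhang and Farnia [1] avoids this drawback. Their Theorem 1 shows that, for a weakly convex score, the gradient of the Moreau envelope is Lipschitz and is also the true gradient at the proximal point. In the convex 1-Lipschitz case, moving the evaluation point by at most $r$ gives Lipschitz constant $1/r$, independently of the dimension and the curvature.

A classifier has several scores, and one compares their saliency maps to understand why one class was preferred to another. MoreauGrad uses a different proximal point for each class, so its maps together may be far from every Jacobian of the classifier. Take the scores $|x+\delta|$ and $|x-\delta|$ on the line, with $\delta\ll r$. At the origin, MoreauGrad reports that both are almost flat. Yet at every point, at least one of them has derivative $\pm1$.

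In this paper, we study how robust an interpretation can be if it must describe two scores at one common nearby point. The natural attempt uses the proximal point of their sum. Its Lipschitz constant is bounded in terms of the square root of the curvature, and we show that no exact interpretation has a better worst-case order in high dimension.

Allowing a fixed error in the gradients does remove the dependence on curvature. Our main result is that the resulting constant has no computable upper bound in terms of $d$ and $r$. We construct two convex scores such that any valid interpretation contains, in the form of topological degrees, a solution of a prescribed Diophantine system. A robust interpretation has small degrees, so it would give a small solution.

Our contributions are:

- Upper and lower bounds for exact joint interpretation of two convex, 1-Lipschitz, $\beta$-smooth scores, which match in high dimension.
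- Busy beaver upper and lower bounds for approximate joint interpretation of two convex 1-Lipschitz scores in dimension at least eight.
- Extensions of that lower bound to discontinuous interpretations, soft-thresholded gradients, and networks of unrestricted size.

All lower bounds are worst-case statements. They depend on the common-point requirement and do not affect the single-class guarantee of [1].

## 2 Related Work

**Limits of Robust Interpretation.** Ghorbani et al. [3] attack saliency maps, and Dombrowski et al. [4] trace the vulnerability to curvature. Fokkema et al. [5] prove that attributions which provide recourse cannot always be continuous. In our problem a continuous solution always exists, namely the Jacobian itself, and the obstruction is quantitative.

**Smoothing and Lipschitz Selection.** The Moreau envelope [6] and the Lasry–Lions regularization [7] smooth one function with dimension-free constants. Kornowski and Shamir [8] show, under a translation-invariance assumption, that smoothing a nonconvex function with polynomially many queries costs a factor of nearly $\sqrt d$. That obstruction disappears for convex functions or with unlimited computation, whereas ours persists in both cases. Fefferman and Shvartsman [9] treat Lipschitz selections of convex-valued maps. The sets of nearby Jacobians considered here are not convex. We know of no earlier lower bound for selecting from them when the scores are convex.

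**Undecidability in Geometry.** Deducing non-computable geometric bounds from undecidability is an idea developed by Nabutovsky and Weinberger; see [10]. As Brady, Guth and Manin [11] point out, it applies to Lipschitz constants of maps between triangulated manifolds. Bounding a degree by a power of the Lipschitz constant is classical [12].

The closest precedent for our reduction is the work of Čadek et al. [13]. They represent unknowns by degrees and impose quadratic equations, including skew-symmetric ones, through maps into spheres and wedges of spheres. We borrow that principle, along with von Staudt's encoding of arithmetic by points and lines. Our contribution is to realize such a system in the gradients of two convex functions on a ball, and to recover a solution from an arbitrary approximate interpretation.

## 3 Preliminaries

This section fixes notation and defines the interpretations that we study.

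### 3.1 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Let $\mathcal F_k(d)$ be the set of $k$-tuples of convex, 1-Lipschitz, $C^\infty$ functions on $\mathbb R^d$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

Fix a universal machine that simulates every other machine with an additive constant overhead in program length. Let $\mathrm{BB}(m)$ be the largest integer printed by a halting binary program of length at most $m$. If $\Phi$ is computable, then $\Phi(n)$ has a program of length $O(\log n)$. Hence, for each $c>0$, $\mathrm{BB}(n^c)$ eventually exceeds every computable function of $n$.

### 3.2 Faithful Saliency Maps

An *interpretation* of differentiable scores $f=(f_1,\dots,f_k)$ is a tuple $I=(I_1,\dots,I_k)$ of maps $\mathbb B\to\mathbb R^d$. We put $\operatorname{Lip}(I)=\max_c\operatorname{Lip}(I_c)$.

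**Definition 1.** The interpretation $I$ is *$(r,\varepsilon)$-faithful* if every $x\in\mathbb B$ has a *witness* $x'\in\mathbb R^d$ such that
$$|x'-x|\le r,\qquad |I_c(x)-\nabla f_c(x')|\le\varepsilon\quad\text{for all }c.$$

The witness may depend discontinuously on $x$, and $I_c$ need not be a gradient field.

For $f\in\mathcal F_1(d)$, MoreauGrad with parameter $\rho$ is $\nabla f\circ\operatorname{prox}_{\rho f}$, where
$$\operatorname{prox}_{\rho f}(x)=\arg\min_z\Big\{f(z)+\frac{|z-x|^2}{2\rho}\Big\}.$$
With $\rho=r$, it is $(r,0)$-faithful and $1/r$-Lipschitz [1, 6].

## 4 Joint MoreauGrad: Exact Interpretation of Two Classes

We begin by evaluating both gradients at a shared proximal point.

**Definition 2.** For $f\in\mathcal F_2(d)$, *joint MoreauGrad* is given by $I_c=\nabla f_c\circ\operatorname{prox}_{\rho(f_1+f_2)}$ with $\rho=r/2$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

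1. *If $f\in\mathcal F_2(d)$ has $\beta$-smooth components, then joint MoreauGrad is $(r,0)$-faithful and $\operatorname{Lip}(I)\le\sqrt{\beta/(2r)}$.*
2. *Let $d\ge2$, $0<r\le1/3$ and $\beta r\ge C_0$. There is $f\in\mathcal F_2(d)$ with $\beta$-smooth components for which every $(r,0)$-faithful interpretation satisfies*
$$\operatorname{Lip}(I)\ge c_0\sqrt{\beta/r}\,(\beta r)^{-1/(2d)}.$$

*Proof.* See Appendix A.1. ∎

When $d\ge\log(\beta r)$, the last factor is at least $e^{-1/2}$, so the bounds match up to a constant. Already for $d=2$, exact faithfulness rules out a bound that is independent of curvature.

## 5 Approximate and Sparse Interpretation of Two Classes

We now allow a fixed error in the gradients and drop the bound on curvature.

**Theorem 2.** *There are absolute constants $M_0$ and $C$ such that the following hold whenever $d\ge8$, $0<r\le1/100$ and $M:=r^{-d}\ge M_0$.*

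1. *There is $f\in\mathcal F_2(d)$ for which every $(r,1/10)$-faithful interpretation satisfies*
$$\operatorname{Lip}(I)\ge\mathrm{BB}(M^{1/40}).$$
2. *Every pair of 1-Lipschitz $C^1$ scores, convex or not, has an $(r,1/10)$-faithful interpretation with*
$$\operatorname{Lip}(I)\le\mathrm{BB}(M^{C}).$$

*Proof.* See Appendix A.3. ∎

The optimal constant is therefore finite. It outgrows every computable function of $1/r$ at $d=8$, and every computable function of $d$ at $r=1/100$. Assuming convexity can change only the exponent inside $\mathrm{BB}$.

The lower bound comes from an explicit reduction. An *arithmetic system of size $n$* has at most $n$ integer unknowns and at most $n$ equations, each of one of the forms
$$w_i=1,\qquad w_i+w_j=w_k,\qquad w_iw_j=w_k.$$
For a solvable system $\Sigma$, let $h(\Sigma)$ be the minimum of $\max_i|w_i|$ over its solutions.

**Proposition 1.** *There is an absolute positive integer $C_1$ with the following property. Let $d\ge8$, $0<r\le1/100$, and let $\Sigma$ be a solvable arithmetic system of size $n\le r^{-d/30}/10$. Then there is $f\in\mathcal F_2(d)$ for which every $(r,1/10)$-faithful interpretation satisfies*
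$$\big(C_1\operatorname{Lip}(I)\big)^3\ge h(\Sigma).$$
*This remains true if the error bound $1/10$ is required only on each of the two coordinate blocks $\{1,2\}$ and $\{3,4\}$ of $I_1$ and $I_2$.*

*Proof.* See Appendix A.2. ∎

For example, the system $w_1=1$, $w_2=w_1+w_1$, $w_{i+1}=w_i^2$ for $2\le i<n$ has $h(\Sigma)=2^{2^{n-2}}$. It gives a bound doubly exponential in a power of $r^{-d}$ without any computability theory.

The next consequence concerns adversarial perturbations and assumes no regularity of the interpretation.

**Corollary 1.** *Let $d,r,M$ be as in Theorem 2, and let $f$ be the pair constructed for part 1. For every $(r,1/20)$-faithful interpretation, continuous or not, there are $x,\bar x\in\mathbb B$ and a class $c$ with*
$$|x-\bar x|\le\frac{d}{\mathrm{BB}(M^{1/40})},\qquad |I_c(x)-I_c(\bar x)|>\frac1{20}.$$

Up to sign, the sparse and group-sparse methods of [1] return soft-thresholded gradients at a nearby point. Thresholding at a small level does not remove the obstruction, and neither does restricting the scores to neural networks.

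**Corollary 2.** *Let $d,r,M,f$ be as in Corollary 1. The bound $\operatorname{Lip}(I)\ge\mathrm{BB}(M^{1/40})$ holds for every $(r,1/20)$-faithful interpretation in each of the following settings.*

1. *The gradients in Definition 1 are soft-thresholded at a level $\eta\le1/30$, entrywise or over disjoint groups.*
2. *The pair $f$ is replaced by a suitable one-hidden-layer $\tanh$ network with two outputs, of unrestricted width and weights.*

*Proof of both corollaries.* See Appendix A.4. ∎

## 6 Conclusion

One convex 1-Lipschitz score has an exactly faithful interpretation with Lipschitz constant $1/r$. For two such scores at a common point, no computable function of $d$ and $r$ can replace this constant, even with error $1/10$. A usable joint guarantee must therefore rely on further information about the classifier. Curvature is one such quantity: by Theorem 1, the hard scores of Theorem 2 necessarily have enormous curvature. We make no claim that they arise in training. We have not determined whether non-computable growth occurs below dimension eight, or the best exponent inside $\mathrm{BB}$.

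## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part 1.** Let $T=\operatorname{prox}_{\rho(f_1+f_2)}$. The optimality condition is $x=T(x)+\rho(I_1(x)+I_2(x))$. Hence $|T(x)-x|\le2\rho=r$, which proves faithfulness.

For two inputs $x,\bar x$, put $\Delta=T(x)-T(\bar x)$ and $\Delta_c=I_c(x)-I_c(\bar x)$. The Baillon–Haddad inequality for convex $\beta$-smooth functions [14] gives $\langle\Delta,\Delta_c\rangle\ge|\Delta_c|^2/\beta$. Therefore
$$|x-\bar x|^2=|\Delta+\rho(\Delta_1+\Delta_2)|^2\ge4\rho\langle\Delta,\Delta_1+\Delta_2\rangle\ge\frac{2r}{\beta}\big(|\Delta_1|^2+|\Delta_2|^2\big).$$

**Part 2.** We first work on $3\mathbb B$ with witness radius 1. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $K>36$. Choose a maximal $2/K$-separated set $y_1,\dots,y_J$ in the unit ball of $\mathbb R^{d-1}$. Comparing volumes gives $J\ge(K/2)^{d-1}$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Set
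$$a(y)=\sum_j\phi(K^2|y-y_j|^2).$$
This function vanishes outside the disjoint open balls of radius $1/K$ around the $y_j$. Its gradient is $O(K)$ and its Hessian has operator norm $O(K^2)$, with absolute constants. Thus, for a small absolute $\kappa\in(0,1)$ and $\delta=\kappa/K^2$, we have $\delta|\nabla a|\le1$ and $\delta\|\nabla^2a\|\le5^{-3/2}$.

With $G(w)=\sqrt{\delta^2+w^2}$, define
$$f_1=\tfrac14G(u)+\tfrac14\sqrt{1+|y|^2},\qquad f_2=\tfrac14G(u+\delta a(y))+\tfrac14\sqrt{1+|y|^2}.$$
The Hessian of $G(u+\delta a(y))$ is a positive semidefinite matrix plus the term $\delta G'\nabla^2a$ in the $y$-block. This term is supported in $|y|\le2$, where the Hessian of $\sqrt{1+|y|^2}$ has all eigenvalues at least $5^{-3/2}$. Both scores are therefore convex. They are also 1-Lipschitz and $1/\delta$-smooth.

Let $I$ be $(1,0)$-faithful on $3\mathbb B$, with finite Lipschitz constant $\Lambda$. The map $\nabla f_1$ is injective with a continuous inverse. So the witness $T=(\nabla f_1)^{-1}\circ I_1$ is continuous.

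The map $x\mapsto(0,y_j)+x-T(x)$ sends the closed unit ball around $(0,y_j)$ into itself. Brouwer's theorem gives $x_j\in2\mathbb B$ with $T(x_j)=(0,y_j)$.

Let $g$ be the $u$-component of $I_2-I_1$. It is $2\Lambda$-Lipschitz, and $g(x_j)=1/(4\sqrt2)>1/6$. Hence $g>0$ on the ball of radius $\varrho=\min\{1,1/(12\Lambda)\}$ around $x_j$.

On the other hand, $g(x)=0$ whenever $a$ vanishes at the $y$-component of $T(x)$. By connectedness, that component stays within distance less than $1/K$ of $y_j$ throughout the ball around $x_j$. These $J$ balls are therefore disjoint, and they lie in $3\mathbb B$. It follows that
$$\varrho\le3J^{-1/d}\le6K^{-(1-1/d)}<1,\qquad\text{so}\qquad\Lambda\ge K^{1-1/d}/72.$$

Finally, take $K=\sqrt{\kappa\beta r}$, which exceeds 36 if $C_0$ is large. The scores $rf_c(\cdot/r)$ are convex, 1-Lipschitz and $\beta$-smooth. If $I$ is $(r,0)$-faithful to them, then $x\mapsto I(rx)$ is $(1,0)$-faithful to $f$ on $3\mathbb B$. Thus $r\operatorname{Lip}(I)\ge K^{1-1/d}/72$, which proves the claim. ∎

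### A.2 Proof of Proposition 1

Steps 1–4 construct the scores from a solution of $\Sigma$. Steps 5–7 extract a possibly different solution from any faithful interpretation.

**Step 1: Arithmetic as an array of planar conditions.** We use three kinds of constraints on unknown points of $\mathbb Z^2$:

- $P=p$, where $p\in\{(0,0),(1,0)\}$.
- $\det(P-P',p)=0$, where $p$ is $(1,0)$, $(0,1)$ or $(1,-1)$. We then call $P-P'$ horizontal, vertical or antidiagonal, respectively.
- $\det(P,P')=0$.

Introduce points $O$ and $E$, constrained to be $(0,0)$ and $(1,0)$. For each variable $w_i$, introduce $P_i,Q_i$ with $P_i-O$ horizontal, $Q_i-O$ vertical and $P_i-Q_i$ antidiagonal. These constraints say exactly that $P_i=(w_i,0)$ and $Q_i=(0,w_i)$ for some integer $w_i$.

One vertical and one horizontal constraint now force a new point to equal $(w_i,w_j)$, or $(1,w_j)$ if $E$ is used in place of $P_i$. Encode the equations as follows:

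- For $w_i=1$, require $P_i=(1,0)$.
- For $w_i+w_j=w_k$, create $Z=(w_i,w_j)$ and require $Z-P_k$ to be antidiagonal.
- For $w_iw_j=w_k$, create $Z=(1,w_i)$ and $Z'=(w_j,w_k)$, and require $\det(Z,Z')=0$.

There are at most $2+4n$ points and $2+8n$ constraints. Every binary constraint involves two distinct unknowns.

Put $N=10n$ and form an $N\times N$ array. Row $i$ carries an unknown $\alpha_i\in\mathbb Z^2$, representing the $i$-th point. Column $j$ carries an auxiliary unknown $\gamma_j\in\mathbb Z^2$. Unused rows and columns are unconstrained.

If constraint $j$ fixes point $i$ at $p$, label cell $(i,j)$ with $\alpha_i=p$. If it relates points $i$ and $i'$, label cell $(i',j)$ with $\alpha_{i'}=\gamma_j$, and label cell $(i,j)$ with that relation between $\alpha_i$ and $\gamma_j$. Each cell receives at most one condition.

The array is solvable, and every solution satisfies
$$\max_i\|\alpha_i\|_\infty\ge h(\Sigma).\tag{1}$$
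Fix one solution $(\alpha_i,\gamma_j)$.

**Step 2: Conditions as maps of a torus.** Let $S^1\subset\mathbb C$ be the unit circle and $\mathbb T=S^1\times S^1$. For $\theta\in\mathbb T$ and $p\in\mathbb Z^2$, write $\theta^p=\theta_1^{p_1}\theta_2^{p_2}$. For each integer $m$, choose a continuous map $g_m:S^1\to S^1$ of degree $m$ that equals 1 on the closed left half-circle.

To each cell we assign maps $a_{ij},b_{ij}:\mathbb T\to S^1$ and at most two *tests*. A test is a pair $(\chi,\chi')$ of Laurent monomials in the symbols $a,b,\theta_1,\theta_2$.

| Condition | $a_{ij}$ | $b_{ij}$ | Tests |
|---|---|---|---|
| none | $\theta^{\alpha_i}$ | $\theta^{\gamma_j}$ | none |
| $\alpha_i=p$ | $\theta^{\alpha_i}$ | $\theta^{\gamma_j}$ | $(a\theta^{-p},\theta_1)$, $(a\theta^{-p},\theta_2)$ |
| $\alpha_i=\gamma_j$ | $\theta^{\alpha_i}$ | $\theta^{\gamma_j}$ | $(a/b,\theta_1)$, $(a/b,\theta_2)$ |
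| $\det(\alpha_i-\gamma_j,p)=0$ | $\theta^{\gamma_j}g_m(\theta^p)$ | $\theta^{\gamma_j}$ | $(a/b,\theta^p)$ |
| $\det(\alpha_i,\gamma_j)=0$ | $g_m(\theta^e)$ | $g_{m'}(-\theta^e)$ | $(a,b)$ |

In the fourth row, $m$ is defined by $\alpha_i-\gamma_j=mp$. In the fifth, we write $\alpha_i=me$ and $\gamma_j=m'e$ with $e\in\mathbb Z^2$ and $m,m'\in\mathbb Z$.

In every case, $a_{ij}$ and $b_{ij}$ have winding vectors $\alpha_i$ and $\gamma_j$. Hence there are continuous real functions $\varphi_{ij},\psi_{ij}$ on $\mathbb T$ with
$$a_{ij}=\theta^{\alpha_i}\exp(\mathrm i\varphi_{ij}),\qquad b_{ij}=\theta^{\gamma_j}\exp(\mathrm i\psi_{ij}).$$

For $\chi=a^kb^l\theta^p$ and $\alpha,\gamma\in\mathbb Z^2$, put $\chi[\alpha,\gamma]=k\alpha+l\gamma+p$. The table has three properties.

- **(T1)** For each test and each $\theta$, at least one of $\chi,\chi'$ has nonnegative real part at $(a_{ij}(\theta),b_{ij}(\theta),\theta)$.
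- **(T2)** Each test monomial is a product of at most two symbols or their inverses.
- **(T3)** A pair $(\alpha,\gamma)$ satisfies the cell's condition if and only if $\det(\chi[\alpha,\gamma],\chi'[\alpha,\gamma])=0$ for all of its tests.

**Step 3: Placing the array in the ball.** Let $q=\lfloor(d-6)/2\rfloor$, so that $q\ge d/9$. Write
$$x=(u,v,y)\in\mathbb C\times\mathbb C\times\mathbb R^{d-4}.$$
Split $y$ as $(z_1,\bar s,z_2,\bar t)$, with $z_1,z_2\in\mathbb C$ and $\bar s,\bar t\in\mathbb R^{q-1}$. If $d$ is odd, one further coordinate is left unused. Where $z_1z_2\ne0$, define
$$\theta=\Big(\frac{z_1}{|z_1|},\frac{z_2}{|z_2|}\Big),\qquad s=\big(|z_1|-\tfrac38,\bar s\big),\qquad t=\big(|z_2|-\tfrac38,\bar t\big).$$
Both $s$ and $t$ are 1-Lipschitz functions of $y$.

Let $S\subset\mathbb R^q$ be the closed ball of radius $1/8$ about the origin. For $(\theta,s,t)\in\mathbb T\times S\times S$, let $y(\theta,s,t)$ be the point with these coordinates and with any unused coordinate equal to zero. It satisfies $|z_1|,|z_2|\ge1/4$ and $|y|^2\le1/2$. With $D=\{u\in\mathbb C:|u|\le1/4\}$, all the points
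$$x=(u,v,y(\theta,s,t)),\qquad u,v\in D,\tag{2}$$
lie in $\mathbb B$.

A maximal $3r$-separated subset of $S$ has at least
$$(24r)^{-q}\ge r^{-0.3q}\ge r^{-d/30}\ge N$$
points, where we used $100^{0.7}>24$. Choose $3r$-separated points $\xi_1,\dots,\xi_N\in S$. Let $\kappa_i:\mathbb R^q\to[0,1]$ be continuous, equal to 1 within distance $r$ of $\xi_i$, and equal to 0 beyond distance $3r/2$.

On the compact set $\{|y|\le1,\ |z_1|,|z_2|\ge1/5\}$, define
$$a(y)=\sum_i\kappa_i(s)\,\theta^{\alpha_i}\exp\Big(\mathrm i\sum_j\kappa_j(t)\varphi_{ij}(\theta)\Big),$$
$$b(y)=\sum_j\kappa_j(t)\,\theta^{\gamma_j}\exp\Big(\mathrm i\sum_i\kappa_i(s)\psi_{ij}(\theta)\Big).$$
Extend $a,b$ to continuous, compactly supported maps $\mathbb R^{d-4}\to\mathbb C$.

Suppose that $|y'-y(\theta,s,t)|\le r$. Then $y'$ lies in that compact set. Writing $\theta'$ for its torus coordinate, we have:

- **(L1)** If $s=\xi_i$, then $|a(y')|=1$. If $t=\xi_j$, then $|b(y')|=1$.
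- **(L2)** If $s=\xi_i$ and $t=\xi_j$, then $a(y')=a_{ij}(\theta')$ and $b(y')=b_{ij}(\theta')$.

**Step 4: The convex scores.** Choose smooth, compactly supported $\tilde a,\tilde b$ within uniform distance $1/500$ of $a,b$. For $w\in\mathbb C$, let $G(w)=\sqrt{\delta^4+|w|^2}$. Define
$$f_1=\tfrac12G(u)+\tfrac12G(v),$$
$$f_2=\tfrac12G\big(u+\delta\tilde a(y)\big)+\tfrac12G\big(v+\delta\tilde b(y)\big)+\tfrac14\sqrt{1+|y|^2}.$$
We choose $\delta>0$ sufficiently small, after $\tilde a$ and $\tilde b$ have been fixed.

Clearly $f_1$ is convex and 1-Lipschitz. For $f_2$ we use the usual estimate for a convex Lipschitz function composed with a smooth map. The Hessian of its first two terms is a positive semidefinite matrix plus a term in the $y$-block. That term has norm $O(\delta)$ and vanishes when $y$ is outside a fixed compact set. On this compact set, the Hessian of $\sqrt{1+|y|^2}$ is uniformly positive definite. So $f_2$ is convex for small $\delta$.

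The three blocks of $\nabla f_2$ have norms at most $1/2$, $1/2$ and $1/4+O(\delta)$. Hence $f\in\mathcal F_2(d)$ for small $\delta$.

For small $\delta$ we also have the following, together with the same statements for $v$ and $b$:

- **(S1)** If $|u|\ge1/5$, then $\big|2\nabla_uf_1-u/|u|\big|\le1/100$.
- **(S2)** If $|2\nabla_uf_1|\le3/4$ and $|a(y)|=1$, then $|2\nabla_uf_2-a(y)|\le1/100$.

Indeed, $2\nabla_uf_1=u/\sqrt{\delta^4+|u|^2}$, which gives (S1). The hypothesis of (S2) forces $|u|\le2\delta^2$. Consequently,
$$2\nabla_uf_2=\frac{u/\delta+\tilde a(y)}{\sqrt{\delta^2+|u/\delta+\tilde a(y)|^2}}$$
tends to $\tilde a(y)/|\tilde a(y)|$ as $\delta\to0$, uniformly under that hypothesis. The limit is within $1/250$ of $a(y)$, which proves (S2).

**Step 5: Consequences of faithfulness.** Let $I$ be faithful as in the proposition, with $\Lambda=\operatorname{Lip}(I)<\infty$. Compose it with the nearest-point projection onto $\mathbb B$ and mollify. We may thus assume that $I$ is smooth and $\Lambda$-Lipschitz, with block errors at most $0.11$.

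Let $\tau,\sigma$ be twice the $u$- and $v$-blocks of $I_1$. Let $A,B$ be twice the corresponding blocks of $I_2$. These four maps take values in $\mathbb C$ and are $2\Lambda$-Lipschitz. Each is within $0.22$ of the corresponding doubled gradient block at the witness $x'=(u',v',y')$.

At every point of the form (2), the following hold.

- **(F1)** If $|u|=1/4$, then $|\tau-4u|\le1/3$. The same holds for $v$ and $\sigma$.
- **(F2)** If $s=\xi_i$ and $|\tau|\le1/2$, then $|A-a(y')|\le1/4$ and $|A|\ge3/4$. If $t=\xi_j$ and $|\sigma|\le1/2$, the same holds for $B$ and $b$.
- **(F3)** If $s=\xi_i$, $t=\xi_j$ and $|\tau|,|\sigma|\le1/2$, then no test of cell $(i,j)$ takes the value $(-1,-1)$ at $(A/|A|,B/|B|,\theta)$.

For (F1), note that $|u'|\ge0.24$ and $\big|u'/|u'|-4u\big|\le8r\le0.08$. By (S1), the total error is at most $0.08+0.01+0.22<1/3$.

For (F2), we have $|2\nabla_uf_1(x')|\le0.72$, and $|a(y')|=1$ by (L1). Since both classes share the witness $x'$, (S2) gives $|A-a(y')|\le0.23$.

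For (F3), combine (F2) and (L2). Each of the four circle coordinates of $(A/|A|,B/|B|,\theta)$ differs from the corresponding coordinate of $(a_{ij}(\theta'),b_{ij}(\theta'),\theta')$ by an angle of at most $\arcsin(1/4)<\pi/6$. By (T2), each test monomial changes by an angle less than $\pi/3$. The monomial that has nonnegative real part by (T1) therefore cannot become $-1$.

**Step 6: Extracting bounded integers.** Fix a smooth 2-form $\mu$ on $\mathbb C$ of integral 1, compactly supported in $D_0=\{|z|<1/2\}$. Let $\omega=d(\arg z)/(2\pi)$ on $\mathbb C\setminus\{0\}$. Put
$$U=\tau^*\mu,\qquad V=\sigma^*\mu.$$
By (F1), $U$ vanishes near $|u|=1/4$. On that circle, $\tau$ is homotopic to $4u$ outside $D_0$. Hence $U$ has integral 1 over each $u$-disc. The same holds for $V$ and the $v$-discs.

Fix $s=\xi_i$. By (F2), the form $U\wedge A^*\omega$, extended by zero off the support of $U$, is smooth and closed as $(u,v,\theta,t)$ ranges over $D\times D\times\mathbb T\times S$. Let $\ell_1,\ell_2$ be the coordinate circles of $\mathbb T$. At $v=0$, define
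$$\hat\alpha_{i,l}=\int_{D\times\ell_l}U\wedge A^*\omega,\qquad l=1,2.\tag{3}$$
By Stokes' theorem along a segment in $S$, this number does not depend on $t$.

It is an integer, because it is the degree of the proper map between oriented 3-manifolds
$$(\tau,A/|A|):(D\times\ell_l)\cap\{|\tau|<1/2\}\longrightarrow D_0\times S^1.$$
Here (F1) ensures that the source avoids the boundary of $D\times\ell_l$.

The parametrization (2) has derivative of norm at most 1 in $(u,\theta)$. The maps $\tau,A$ are $2\Lambda$-Lipschitz, and $|A|\ge3/4$ on the support of $U$. Estimating the integrand of (3) therefore gives
$$\|\hat\alpha_i\|_\infty\le(C_1\Lambda)^3\tag{4}$$
for an absolute integer $C_1$.

In the same way, $V\wedge B^*\omega$ at $t=\xi_j$ defines a vector $\hat\gamma_j\in\mathbb Z^2$ that does not depend on $s$.

**Step 7: The integers solve the array.** Fix a cell $(i,j)$, set $s=\xi_i$ and $t=\xi_j$, and work on $X=D\times D\times\mathbb T$. Identify a vector $p\in\mathbb R^2$ with the 1-form $p_1\theta_1^*\omega+p_2\theta_2^*\omega$.

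We use the Poincaré lemma for compact vertical supports [15, §6]. For a compact manifold $Y$, it says that integration over $D$ is an isomorphism from the cohomology of forms on $D\times Y$ vanishing near $\partial D\times Y$ to the cohomology of $Y$, lowering degrees by two. Its inverse is multiplication by a 2-form of integral 1 supported in the interior of $D$.

Let $\nu_u,\nu_v$ be such 2-forms on the two discs. Applying the lemma with $Y=D\times\mathbb T$ and using (3), we get
$$U\sim\nu_u,\qquad U\wedge A^*\omega\sim\nu_u\wedge\hat\alpha_i,\tag{5}$$
$$V\sim\nu_v,\qquad V\wedge B^*\omega\sim\nu_v\wedge\hat\gamma_j.\tag{6}$$
In (5), $\sim$ means that the difference is the exterior derivative of a form vanishing near $|u|=1/4$. In (6), it means the same with $|v|=1/4$.

Consider a top-degree product of one form from (5), one form from (6), and a constant-coefficient form on $\mathbb T$. Replacing the first two factors by their equivalents changes the product by the derivative of a form vanishing near all of $\partial X$. Its integral is therefore unchanged.

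Now let $(\chi,\chi')$ be a test of the cell. Evaluate it at $(A/|A|,B/|B|,\theta)$ on
$$W=\{|\tau|<1/2,\ |\sigma|<1/2\}.$$
This open set lies in the interior of $X$ and contains the compact support of $U\wedge V$.

If $\chi=a^kb^l\theta^p$, then $\chi^*\omega=kA^*\omega+lB^*\omega+p$. Expand $\chi^*\omega\wedge\chi'^*\omega$ bilinearly. Terms that repeat $A^*\omega$ or $B^*\omega$ vanish, and the preceding replacement applies to all other terms. Hence
$$\int_XU\wedge V\wedge\chi^*\omega\wedge\chi'^*\omega=\det\big(\chi[\hat\alpha_i,\hat\gamma_j],\,\chi'[\hat\alpha_i,\hat\gamma_j]\big).\tag{7}$$

By (F3), the map $(\chi,\chi')$ sends $W$ into a punctured torus, on which every 2-form is exact. So $\chi^*\omega\wedge\chi'^*\omega=d\zeta$ for a 1-form $\zeta$ on $W$. The integrand of (7) is then $d(U\wedge V\wedge\zeta)$, and $U\wedge V\wedge\zeta$ has compact support in $W$. The integral is zero.

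By (T3), the vectors $(\hat\alpha_i,\hat\gamma_j)$ satisfy every condition of the array. Combining (1) and (4) gives $h(\Sigma)\le(C_1\Lambda)^3$. The argument used only the $u$- and $v$-blocks of $I$, which proves the last sentence of the proposition. ∎

### A.3 Proof of Theorem 2

**Part 1.** We use the Davis–Putnam–Robinson–Matiyasevich theorem [16] in its integer form. For every computably enumerable $R\subset\mathbb Z^2$, there is an integer polynomial $Q$ such that $(w_1,w_2)\in R$ if and only if $Q(w_1,w_2,\cdot)$ has an integer zero.

Encode a binary program as an integer by prefixing the digit 1. Let $R$ consist of the pairs $(w_1,w_2)$ such that the program encoded by $w_1$ halts with an output $z$ and $w_2=(C_1z)^3$. This set is computably enumerable.

Move the negative terms of $Q=0$ to the other side, and introduce a variable for each intermediate sum and product. This turns the equation into a fixed arithmetic system.

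Let $m=\lfloor M^{1/40}\rfloor$, and choose a program of length at most $m$ that prints $\mathrm{BB}(m)$. By repeated doubling and adding 1, at most $2m+O(1)$ further variables and equations force $w_1$ to equal its code. The resulting system $\Sigma$ is solvable, has size $n=2m+O(1)$, and satisfies
$$h(\Sigma)\ge\big(C_1\mathrm{BB}(m)\big)^3.$$
If $M_0$ is large enough, then $10n\le M^{1/30}$. Proposition 1 now gives the claim.

**Part 2.** For a positive integer $n$, let $G_n$ be the set of points of norm at most 2 in the lattice $(n\lceil\sqrt d\rceil)^{-1}\mathbb Z^d$. Every point of $\mathbb B$ is within $1/(2n)$ of $G_n$. The lattice cubes centred at these points lie in $3\mathbb B$, so $|G_n|\le(C'n)^d$ for an absolute $C'$.

Take $n=\lceil2/r\rceil$ and $\mathcal G=G_n\times G_{20}\times G_{20}$. Call two triples of vectors *close* if their first entries are at distance less than $1/n$ and each other pair of corresponding entries is at distance less than $1/20$.

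Given $f$, let $\mathcal Q\subset\mathcal G$ consist of the triples close to $(x',\nabla f_1(x'),\nabla f_2(x'))$ for some $x'\in\mathbb B$. Say that a polynomial map $P=(P_1,P_2)$ with rational coefficients *fits* $\mathcal Q$ if, for every $x\in\mathbb B$, the triple $(x,P_1(x),P_2(x))$ is close to a member of $\mathcal Q$.

Every map that fits $\mathcal Q$ is $(r,1/10)$-faithful to $f$, by the triangle inequality. Such a map exists: by the Weierstrass theorem, both gradients can be approximated on $\mathbb B$ with uniform error less than $1/40$, and any such approximation fits $\mathcal Q$.

Whether a given $P$ fits $\mathcal Q$ is a first-order sentence over the real field with rational coefficients. It is therefore decidable by Tarski's theorem [17].

Consider the program that contains $d$, $n$ and the indicator string of $\mathcal Q$. It enumerates rational polynomial maps until it finds one that fits. It then prints an integer upper bound for that map's Lipschitz constant on $\mathbb B$, computed from the coefficients. This program halts, and its length is at most
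$$|\mathcal G|+O(\log(dn))\le M^C$$
for an absolute $C$. The faithful map that it finds thus has Lipschitz constant at most $\mathrm{BB}(M^C)$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Put $z=\mathrm{BB}(M^{1/40})$ and $\varrho=d/z$. Suppose that $|I_c(x)-I_c(\bar x)|\le1/20$ for both classes whenever $|x-\bar x|\le\varrho$. Extend $I$ to $\mathbb R^d$ by nearest-point projection onto $\mathbb B$, which preserves this property.

Let $\tilde I$ be the multilinear interpolant of $I$ on a cubic grid of spacing $\varrho/\sqrt d$. Each value $\tilde I_c(x)$ is a convex combination of values of $I_c$ at points within $\varrho$ of $x$. Hence $|\tilde I_c-I_c|\le1/20$, and $\tilde I$ is $(r,1/10)$-faithful.

Within each grid cube, every partial derivative of $\tilde I_c$ has norm at most $\sqrt d/(20\varrho)$. Therefore $\operatorname{Lip}(\tilde I)\le d/(20\varrho)=z/20$, contradicting Theorem 2. ∎

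**Corollary 2.** Soft thresholding at level $\eta$, entrywise or over disjoint groups, changes each coordinate by at most $\eta$. On each two-coordinate block, the error relative to the unthresholded gradient is thus at most $1/20+\sqrt2/30<1/10$. The last sentence of Proposition 1, applied to the system of Appendix A.3, gives part 1.

For part 2, one-hidden-layer networks with a bounded, nonconstant $C^1$ activation approximate any $C^1$ function and its gradient uniformly on compact sets [18]. Choose a $\tanh$ network $F$ with $|\nabla F_c-\nabla f_c|\le1/20$ on $2\mathbb B$ for both classes. Every $(r,1/20)$-faithful interpretation of $F$ is then $(r,1/10)$-faithful to $f$, and Theorem 2 applies. ∎
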